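# Minorization-Maximization for Multi-Cell Weighted Sum-Rate Maximization: A Tight Worst-Case Rate and the Limits of Step-Size Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang, and Zhao showed that $T$ iterations of minorization-maximization (MM) for weighted sum-rate (WSR) maximization reduce the best squared stationarity residual to $O(L\Delta/T)$, where $L$ is the smoothness constant and $\Delta$ the initial optimality gap. They also proposed MM-Net, which learns the step sizes. We show that this rate is tight up to an absolute constant in the multi-cell setting, and that no nonnegative step sizes improve it. Our example has only $O(\log T)$ cells, sparse channels, a fixed low signal-to-noise ratio, total or per-antenna power constraints, and no spurious local maximum. From an open set of initial points, the lower bound holds for every algorithm whose steps have a nonnegative inner product with the gradient. This includes WMMSE, every MM algorithm with a smooth concave surrogate, and MM-Net. All of them need a number of iterations exponential in the number of cells to close three quarters of the initial gap. From equal-gain beamformers with random phases, an exponential bound holds with probability arbitrarily close to one for WMMSE, and for step sizes that are common to all cells or no shorter than the Frobenius-norm MM step.**

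***Index Terms*—Weighted sum-rate maximization, minorization-maximization, WMMSE, lower bound, deep unfolding.**

## I. INTRODUCTION

Beamformers for interfering multi-antenna links are commonly designed by maximizing the weighted sum-rate (WSR). Since the problem is NP-hard [1], practical algorithms aim at stationary points. The weighted minimum mean-square error (WMMSE) algorithm [2] repeatedly maximizes a concave quadratic surrogate. The minorization-maximization (MM) algorithm of [3] uses an isotropic surrogate, which turns each iteration into a projected gradient step.

A local convergence rate for these methods was derived in [4] under a concavity assumption. Yang, Zhang, and Zhao [5] observed that optimal beamformers lie on the boundary of the feasible set, where the WSR can have directions of convexity. They proved a global $O(1/T)$ bound on the squared step length without assuming concavity. Shao *et al.* [6] obtained the same order for a family of WMMSE-type methods in the MISO downlink. Other work seeks acceleration from learned step sizes, as in MM-Net [5] and DeepFP [7], or from tighter surrogates [8]. In this paper, we ask whether either approach can improve the worst-case rate.

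Existing lower bounds do not answer this question. The rate is tight for general smooth functions [9], [10], but those hard functions are not sum-rates. The step-size lower bound in [11] concerns convex minimization with a schedule fixed before the instance is chosen. The exponential slowdown in [12] occurs near saddle points, where the stationarity residual is already small. We are not aware of a matching lower bound on WSR instances.

We construct one from a chain of two-antenna base stations (BSs). Let $\theta_k$ be the phase difference between the antennas of BS $k$. The phase-dependent part of our WSR is approximately

$$
\tau\cos\theta_1+\kappa\cos(\theta_2-\theta_1)+\kappa\sum_{k=3}^n\cos(\theta_k-\theta_{k-1}-\theta_{k-2}), \tag{1}
$$

with $\tau\ll\kappa$. The strong terms lock the phases into a Fibonacci recursion, so turning $\theta_1$ by a constant angle forces $\theta_n$ through exponentially many revolutions. At the same time, the WSR is *convex* in the beamformers. This prevents even an arbitrarily large step size from producing a shortcut.

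Two ideas come from earlier work. A recursion that creates an exponentially long valley underlies Nesterov's Chebyshev–Rosenbrock function [13]. Bounding step lengths through the convexity of a maximized function is familiar from the generalized power method [14]. Our contribution is to realize both in an exact WSR problem. This gives a lower bound matching [5] on a network of logarithmic size (Corollary 6), and an exponential bound from random phases for WMMSE and two broad classes of step sizes (Theorem 8). In both results, the step sizes may be chosen with full knowledge of the instance.

## II. WSR MAXIMIZATION USING GRADIENT-ALIGNED ALGORITHMS

It suffices to consider $K$ cells, each with one user, one data stream, and unit noise power. Let $\mathbf w_k$ be the beamformer of BS $k$, let $\mathbf W$ stack all beamformers, and let $\mathbf H_{j,k}$ be the channel from BS $k$ to user $j$. The problem is

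$$
\max_{\mathbf W\in\mathcal C}\ f(\mathbf W)=\sum_{k=1}^K\alpha_k\log(1+\mathrm{SINR}_k),\qquad \mathrm{SINR}_k=\mathbf s_k^{\mathsf H}\mathbf F_k^{-1}\mathbf s_k, \tag{2}
$$

where $\mathcal C=\prod_k\mathcal C_k$, $\mathbf s_k=\mathbf H_{k,k}\mathbf w_k$, and $\mathbf F_k=\mathbf I+\sum_{j\ne k}\mathbf H_{k,j}\mathbf w_j\mathbf w_j^{\mathsf H}\mathbf H_{k,j}^{\mathsf H}$.

Write $\mathbf G_k=\partial f/\partial\bar{\mathbf w}_k$ and $\langle\mathbf X,\mathbf Y\rangle=\Re\{\mathbf X^{\mathsf H}\mathbf Y\}$, so that the derivative of $f$ along $\mathbf D$ is $2\langle\mathbf G,\mathbf D\rangle$. Define

$$
\mathbf A_k=\sum_j\frac{\alpha_j\mathbf v_{jk}\mathbf v_{jk}^{\mathsf H}}{1+\mathrm{SINR}_j},\qquad \mathbf v_{jk}=\mathbf H_{j,k}^{\mathsf H}\mathbf F_j^{-1}\mathbf s_j. \tag{3}
$$

WMMSE takes the feasible step $\mathbf D_k$ that maximizes $2\langle\mathbf G_k,\mathbf D_k\rangle-\mathbf D_k^{\mathsf H}\mathbf A_k\mathbf D_k$ [3]. MM and MM-Net use

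$$
\mathbf w_k^{t+1}=\Pi_{\mathcal C_k}\left(\mathbf w_k^t+\lambda_k^t\mathbf G_k^t\right), \tag{4}
$$

where $\Pi$ is the Euclidean projection. In MM, $1/\lambda_k^t$ is an upper bound on $\lambda_{\max}(\mathbf A_k^t)$, such as $\|\mathbf A_k^t\|_F$. In MM-Net, $\lambda_k^t\ge0$ is the output of a neural network.

With $L=\max_k\sum_j2\alpha_j\|\mathbf H_{j,k}\|_2^2$ and optimal value $f^\star$, define the gap and the residual

$$
\Delta(\mathbf W)=f^\star-f(\mathbf W),\qquad R(\mathbf W)=L\left\|\Pi_{\mathcal C}(\mathbf W+\mathbf G/L)-\mathbf W\right\|.
$$

For $\lambda_k^t\equiv1/L$, [5, Theorem 2] states that all limit points of (4) are stationary and that

$$
\min_{0\le t\le T}R(\mathbf W^t)^2\le\frac{2L\,\Delta(\mathbf W^0)}{T+1}. \tag{5}
$$

We call a feasible sequence **gradient-aligned** if

$$
\langle\mathbf G^t,\mathbf W^{t+1}-\mathbf W^t\rangle\ge0\quad\text{for all }t. \tag{6}
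$$

Suppose an update does not decrease some differentiable concave function that has the same gradient as $f$ at $\mathbf W^t$. Then (6) follows from concavity. Hence (6) covers WMMSE, every MM algorithm with a smooth concave surrogate, and (4) with arbitrary $\lambda_k^t\ge0$.

## III. LANDSCAPE ANALYSIS OF A FIBONACCI NETWORK

### A. The network

Fix a sufficiently small absolute constant $\rho>0$. Then fix $0<\delta\le\rho^2$ sufficiently small in terms of $\rho$. Neither depends on the network size. Unless stated otherwise, the constants in $O(\cdot)$ are independent of $\rho$, $\delta$, and the network size. Put

$$
\kappa=\frac{\rho\delta^2}{4},\qquad \tau=\rho^2\kappa,\qquad V(p)=\frac{(1+2\rho^2p)(1+3\rho^2p)}{12\rho^2}.
$$

Define $d$ by $(1+\rho)/d+1/2=V(1/2)$, and let $a=\rho+d$. Note that $0<d=O(\rho^2)$.

The network $\mathcal N_n$, $n\ge3$, has $K=2n$ cells. Each *primary* cell $k\le n$ has two transmit antennas, three receive antennas, and weight 1. The channels are

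$$
\mathbf H_{1,1}=\begin{bmatrix}\sqrt a&0\\0&\sqrt\rho\\ \sqrt\tau&\sqrt\tau\end{bmatrix},\quad
\mathbf H_{2,1}=\frac{\delta}{\sqrt2}\begin{bmatrix}1&0\\0&-1\\0&0\end{bmatrix},\quad
\mathbf H_{k,k}=\begin{bmatrix}\sqrt a&0\\0&\sqrt\rho\\0&0\end{bmatrix}\quad(2\le k\le n),
$$

$$
\mathbf H_{k,k-1}=\sqrt\delta\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\quad
\mathbf H_{k,k-2}=\sqrt\delta\begin{bmatrix}0&0\\0&1\\1&0\end{bmatrix}\quad(3\le k\le n).
$$

Each *auxiliary* cell $n+k$ is a single-antenna link with weight 12 and

$$
\mathbf H_{n+k,n+k}=\sqrt{\rho/12},\qquad \mathbf H_{n+k,k}=\begin{bmatrix}\sqrt3\,\rho&0\end{bmatrix}.
$$

Its purpose is to make primary BS $k$ split its power evenly. All other channels are zero.

For $k\le n$, write $\mathbf w_k=(x_k,y_k)$, $p_k=|x_k|^2$, $q_k=|y_k|^2$, and $z_k=\rho|w_{n+k}|^2/6$. The auxiliary power constraints are $z_k\le1$. The primary BSs have either total power constraints $p_k+q_k\le1$ or per-antenna constraints $p_k,q_k\le1/2$. All numbered results hold in both cases.

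### B. Convexity and phase structure

The objective decomposes as

$$
f=\sum_{k=1}^n\left[f_0(p_k,q_k,z_k)+e_k\right], \tag{7}
$$

where

$$
f_0(p,q,z)=\log(1+ap+\rho q)+12\log\left(1+\frac{z}{2+6\rho^2p}\right).
$$

The remainder $e_k$ depends only on $\mathbf w_k,\mathbf w_{k-1},\mathbf w_{k-2}$. It is $O(\delta)$ on $\mathcal C$, together with its first two derivatives. Each BS appears in at most three remainders, so the Hessian of $\sum_ke_k$ has norm $O(\delta)$.

Both $\partial_pf_0$ and $\partial_qf_0$ equal $\rho+O(\rho^2)$, and $\partial_zf_0>0$. Let $\psi(p)=f_0(p,1-p,1)$. Then $\psi'=1/U-1/V$, where $U(p)=(1+\rho)/d+p$. Both $U$ and $V$ equal $(1+O(\rho^2))/(12\rho^2)$, and $V'=5/12+\rho^2p$. Therefore

$$
\psi'(1/2)=0,\qquad \psi''=-84\rho^4\left(1+O(\rho^2)\right)\ \text{ on }[0,1]. \tag{8}
$$

In particular, $(1/2,1/2,1)$ is the unique feasible maximizer of $f_0$.

**Lemma 1.** *The function $f-0.95\rho\sum_{k\le n}\|\mathbf w_k\|^2$ is strictly convex on $\mathcal C$. Consequently, every gradient-aligned sequence satisfies*

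$$
f(\mathbf W^{t+1})-f(\mathbf W^t)\ge0.95\rho\sum_{k\le n}\|\mathbf w_k^{t+1}-\mathbf w_k^t\|^2. \tag{9}
$$

*Proof.* Use the variables $u_k=\sqrt{\rho/6}\,w_{n+k}$. Up to an error of norm $O(\rho^2)$, the Hessian of $f$ is that of

$$
\sum_{k\le n}\left[\rho\|\mathbf w_k\|^2+12\log(1+|u_k|^2/2)\right].
$$

On $|u|\le1$, the smallest Hessian eigenvalue of $\log(1+|u|^2/2)$ is $(1-|u|^2/2)/(1+|u|^2/2)^2\ge2/9$. The function in the lemma thus has Hessian at least $(0.1\rho-O(\rho^2))\mathbf I\succ\mathbf 0$. Its tangent-plane inequality and (6) give (9). ∎

Define the set of nearly balanced beamformers

$$
\mathcal B=\left\{\mathbf W\in\mathcal C:\ |p_k-\tfrac12|\le\rho,\ |q_k-\tfrac12|\le\rho,\ 1-z_k\le\rho\ \text{ for all }k\le n\right\}.
$$

On $\mathcal B$, let $\theta_k=\arg(\bar x_ky_k)$ and $\phi_k=\theta_k-\theta_{k-1}-\theta_{k-2}$, with $\theta_0=\theta_{-1}=0$. Thus $\boldsymbol\phi=\mathbf M\boldsymbol\theta$ for a unit lower-triangular integer matrix $\mathbf M$, and the $\phi_k$ are independent coordinates on the torus. With the Fibonacci numbers $m_1=m_2=1$, $m_j=m_{j-1}+m_{j-2}$, the inverse map is

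$$
\theta_j=\sum_{k=1}^jm_{j-k+1}\phi_k. \tag{10}
$$

Set $N_n^2=\sum_{j\le n}m_j^2=m_nm_{n+1}$. Then $N_n^2=\Theta(\gamma^K)$, where $\gamma=(1+\sqrt5)/2$.

**Lemma 2.** *On $\mathcal B$, the WSR is a function of $(\mathbf p,\mathbf q,\mathbf z,\boldsymbol\phi)$, and*

$$
\frac{\partial f}{\partial\phi_1}=-(1+O(\rho))\,\tau\sin\phi_1,\qquad
\frac{\partial f}{\partial\phi_k}=-(1+O(\rho))\,\kappa\sin\phi_k\quad(k\ge2). \tag{11}
$$

*Proof.* The auxiliary rates depend only on the powers. We show that $\mathrm{SINR}_k=S_k+Q_k\cos\phi_k$ exactly, where $S_k$ and $Q_k$ depend only on the powers. Let $r_k=|x_ky_k|=1/2+O(\rho)$.

For $k=1$, we have $\mathrm{SINR}_1=ap_1+\rho q_1+\tau|x_1+y_1|^2$, so $Q_1=2\tau r_1$.

For $k\ge2$, the determinant and the diagonal cofactors of $\mathbf F=\mathbf F_k$ depend only on the powers. The remaining part of the SINR is $2\sqrt{a\rho}\,\Re\{\bar x_ky_k(\mathbf F^{-1})_{12}\}$. For $k=2$,

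$$
(\mathbf F^{-1})_{12}=\frac{\delta^2x_1\bar y_1}{2\det\mathbf F},\qquad\text{so}\qquad Q_2=\frac{\sqrt{a\rho}\,\delta^2r_1r_2}{\det\mathbf F}.
$$

For $k\ge3$, we have $F_{12}=0$, $F_{13}=\delta x_{k-1}\bar y_{k-1}$, and $F_{32}=\delta x_{k-2}\bar y_{k-2}$. Hence

$$
(\mathbf F^{-1})_{12}=\frac{F_{13}F_{32}}{\det\mathbf F},\qquad\text{so}\qquad Q_k=\frac{2\sqrt{a\rho}\,\delta^2r_kr_{k-1}r_{k-2}}{\det\mathbf F}.
$$

Since $\det\mathbf F=1+O(\delta)$ and $\mathrm{SINR}_k=O(\rho)$, differentiating $\log(1+\mathrm{SINR}_k)$ gives (11). ∎

The errors in (11) are multiplicative. This matters because we will need to control exponentially small gradients.

**Lemma 3.** *Every feasible $\mathbf W$ with $\Delta(\mathbf W)\le2\tau$ lies in $\mathcal B$. On $\mathcal B$,*

$$
\Delta(\mathbf W)\ge0.99\Big[\tau(1-\cos\phi_1)+\kappa\sum_{k\ge2}(1-\cos\phi_k)\Big], \tag{12}
$$

$$
R(\mathbf W)\ge\frac{0.65\,\tau}{N_n}\max_k|\sin\phi_k|. \tag{13}
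$$

*Proof.* If cell $k$ violates the conditions defining $\mathcal B$, reset its powers to $(1/2,1/2,1)$. By compactness, $f_0$ increases by at least a positive constant depending only on $\rho$. The remainders in (7) change by $O(\delta)$. For small $\delta$, the net gain exceeds $2\tau$, which proves the first claim.

Inequality (12) follows by integrating (11) to $\boldsymbol\phi=\mathbf 0$ at fixed powers.

For (13), write the gradient of a primary cell in polar coordinates:

$$
\mathbf G_k=\left(x_k\Big[\partial_{p_k}f-\frac{\mathrm i\,\partial_{\theta_k}f}{2p_k}\Big],\ y_k\Big[\partial_{q_k}f+\frac{\mathrm i\,\partial_{\theta_k}f}{2q_k}\Big]\right). \tag{14}
$$

We have $\mathbf G_k=\rho\mathbf w_k+O(\rho^2)$ and $L=2\rho+O(\rho^2)$. The projection therefore multiplies each entry of $\mathbf w_k+\mathbf G_k/L$ by a real factor $2/3+O(\rho)$. Keeping only the components along $\mathrm ix_k$ and $\mathrm iy_k$ yields

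$$
R\ge(2/3-O(\rho))\|\nabla_{\boldsymbol\theta}f\|.
$$

By (10) and the Cauchy–Schwarz inequality, $|\partial f/\partial\phi_k|\le N_n\|\nabla_{\boldsymbol\theta}f\|$. Now apply (11) and $\kappa\ge\tau$. ∎

**Proposition 4.** *Every stationary point in $\mathcal B$ with $\boldsymbol\phi=\mathbf 0$ is globally optimal. So is every local maximizer of $f$ on $\mathcal C$. The optimum is unique up to a common phase at each BS.*

*Proof.* On $\mathcal B$, all power derivatives are positive, so a stationary point uses full power. Under per-antenna constraints, this determines the powers. Under total power constraints, $\mathbf p$ must be a critical point of $\mathbf p\mapsto f(\mathbf p,\mathbf 1-\mathbf p,\mathbf 1,\mathbf 0)$ in the box $[\frac12-\rho,\frac12+\rho]^n$. This function has Hessian $\operatorname{diag}(\psi''(p_k))+O(\delta)\prec\mathbf 0$, so it has at most one critical point there. By Lemma 3, a global maximizer is a stationary point in $\mathcal B$ with $\boldsymbol\phi=\mathbf 0$. This proves the first and last claims.

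A local maximizer uses full power, by the strict convexity in Lemma 1. Under per-antenna constraints, it thus lies in $\mathcal B$. Under total power constraints, consider $\psi(|x_k|^2)$ on the unit sphere. By (8), at each point with $|p_k-1/2|\ge\rho$, either its gradient is nonzero (if $0<p_k<1$) or its Hessian has a positive eigenvalue (if $p_k\in\{0,1\}$). By compactness, this alternative survives the $O(\delta)$ perturbation in (7). Hence the local maximizer again lies in $\mathcal B$. Finally, (11) forces $\boldsymbol\phi=\mathbf 0$, since $\phi_k=\pi$ is a strict minimum along $\phi_k$. ∎

## IV. CONVERGENCE RATE LOWER BOUND

We now show that the network is hard despite having no spurious local maximum.

**Theorem 5.** *Let $T_n=\rho N_n^2/(25\tau)$. The network $\mathcal N_n$ has a nonempty, relatively open set $\mathcal U\subset\mathcal C$ such that every gradient-aligned sequence starting in $\mathcal U$ satisfies*

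$$
\Delta(\mathbf W^t)\ge0.28\tau\ge\frac{\Delta(\mathbf W^0)}4,\qquad R(\mathbf W^t)^2\ge\frac{0.21\,\tau^2}{N_n^2} \tag{15}
$$

*for all $0\le t\le T_n$. Nevertheless, from every point of $\mathcal U$, iteration (4) with $\lambda_k^t\equiv1/L$ satisfies $f(\mathbf W^t)\to f^\star$.*

*Proof.* Let

$$
\mathcal U=\{\mathbf W\in\mathcal C:\ \Delta(\mathbf W)<1.1\tau,\ |\phi_1-\pi/2|<0.01\}.
$$

By Lemma 3, this set is well defined and relatively open. To see that it is nonempty, take a global maximizer and change $\phi_1$ to $\pi/2$, keeping the powers and the other $\phi_k$ fixed. By (11), the gap becomes $(1+O(\rho))\tau$.

By (9), the gap never increases. All iterates therefore lie in $\mathcal B$, and

$$
\sum_{t\ge0}\sum_{k\le n}\|\mathbf w_k^{t+1}-\mathbf w_k^t\|^2\le\frac{1.2\tau}{\rho}=0.3\rho^2\delta^2. \tag{16}
$$

Track the phases as real numbers by adding the principal angle increments of $x_k$ and $y_k$ at each step. The angle between nonzero $x,x'\in\mathbb C$ is at most $\frac\pi2|x-x'|/\min(|x|,|x'|)$. On $\mathcal B$, this gives

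$$
|\theta_k^{t+1}-\theta_k^t|\le3.2\,\|\mathbf w_k^{t+1}-\mathbf w_k^t\|. \tag{17}
$$

Set $\boldsymbol\phi^t=\mathbf M\boldsymbol\theta^t\in\mathbb R^n$, so that (10) holds over the reals.

For $k\ge2$, inequality (12) and $\tau/\kappa=\rho^2$ keep $\phi_k^t$ within $O(\rho)$ of $2\pi\mathbb Z$. By (16) and (17), each of its increments is $O(\rho\delta)$. It therefore stays near the same multiple of $2\pi$, and $\phi_k^t-\phi_k^0=O(\rho)$ for all $t$. Since $\sum_{i<j}m_i\le2m_j$, equation (10) yields

$$
\theta_j^t-\theta_j^0=m_j\left(\phi_1^t-\phi_1^0+O(\rho)\right),\qquad j=1,\dots,n.
$$

On the other hand, (16), (17), and the Cauchy–Schwarz inequality give, for $t\le T_n$,

$$
\|\boldsymbol\theta^t-\boldsymbol\theta^0\|\le3.2\sqrt{1.2\,\tau t/\rho}\le0.71N_n.
$$

Thus $|\phi_1^t-\phi_1^0|\le0.71+O(\rho)$, and so $|\phi_1^t-\pi/2|\le\pi/4$. Substituting into (12) and (13) proves (15).

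With step size $1/L$, every limit point is stationary by [5, Theorem 2] and has gap below $1.1\tau$. By (13), all its $\phi_k$ are multiples of $\pi$, and (12) excludes the odd multiples. Proposition 4 shows that it is globally optimal. ∎

Since $\rho$ and $\tau$ are fixed, $T_n$ is proportional to $N_n^2$ and grows like $1.618^K$. Expressing Theorem 5 in terms of $T$ gives the converse of (5).

**Corollary 6.** *For every sufficiently large $T$, there is a network with $O(\log T)$ cells and a nonempty, relatively open set of initial points from which every gradient-aligned sequence satisfies*

$$
\min_{0\le t\le T}R(\mathbf W^t)^2\ge\frac{L\,\Delta(\mathbf W^0)}{1000\,T}. \tag{18}
$$

*Both $L$ and $\Delta(\mathbf W^0)$ lie between positive constants independent of $T$.*

*Proof.* Take the least $n$ with $T_n\ge T$, so that $n=O(\log T)$. Since $T_n/T_{n-1}=m_{n+1}/m_{n-1}\le3$, we have $T\ge\rho N_n^2/(75\tau)$. Then (15) gives $R(\mathbf W^t)^2\ge0.21\rho\tau/(75T)$. Finally, $2\rho\le L\le2.1\rho$ and $0.28\tau\le\Delta(\mathbf W^0)<1.1\tau$. ∎

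In particular, (18) applies to every $T$-layer MM-Net, whatever its width or training.

*Remark.* Condition (6) cannot simply be dropped. Under per-antenna constraints at full power, $f$ is a function of $\boldsymbol\theta\in\mathbb R^n$ whose gradient and Hessian are Lipschitz uniformly in $n$. Moreover, (14) gives $R=O(\|\nabla_{\boldsymbol\theta}f\|)$ there. For functions with fixed Lipschitz constants and a bounded initial gap, restarted accelerated gradient finds a point of gradient norm at most $\epsilon$ in $O(\epsilon^{-7/4})$ gradient evaluations [15]. From a full-power point of $\mathcal U$, it therefore beats the residual in (15) after $O(T_n^{7/8})$ evaluations, with a constant depending on $\rho$ and $\delta$. On these instances, momentum improves the exponent, whereas learned step sizes do not.

## V. MM-NET AND WMMSE: RANDOM INITIALIZATION

The slow convergence is not confined to specially chosen initial points. Call a step **admissible** if it is one of the following:

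1. update (4) with a step size $\lambda^t\ge0$ common to all cells;
2. update (4) with arbitrary step sizes $\lambda_k^t\ge1/\|\mathbf A_k^t\|_F$;
3. a WMMSE update.

Type 2 includes the eigenvalue and Frobenius versions of MM. It also includes any MM-Net whose predicted constant is at least as tight as the Frobenius norm.

Let $\mathcal S\subset\mathcal B$ be the set of full-power points with $|\log(p_k/q_k)|\le\rho$ for all $k\le n$.

**Lemma 7.** *An admissible step maps $\mathcal S$ into $\mathcal S$. For some $h\in[0,1/\rho]$ independent of $k$, it satisfies*

$$
\theta_k^+-\theta_k=2h\left(\partial_{\theta_k}f+O(\rho\kappa)\right). \tag{19}
$$

*Proof.* The gradient of each auxiliary variable is a positive multiple of that variable, so these variables do not move.

Fix a primary cell, drop its index, and write $\mathbf G=(\xi x,\zeta y)$. By (7), (11), and (14), we have $\partial_\theta f=O(\kappa)$ and

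$$
\begin{aligned}
&\Re\xi,\ \Re\zeta=\rho+O(\rho^2),\\
&\Re(\xi-\zeta)=(1+O(\rho))\psi'(p)+O(\delta),\\
&-\Im\xi,\ \Im\zeta=\partial_\theta f+O(\rho\kappa).
\end{aligned} \tag{20}
$$

Also, (3) gives $\|\mathbf A\|_F=O(\rho^2)$.

*Types 1 and 2.* Since $|1+\lambda\xi|,|1+\lambda\zeta|\ge1$, full power is preserved. Put $h=\lambda/(1+\rho\lambda)$. The new beamformer is obtained by rescaling

$$
\big(x[1+h(\xi-\rho)],\ y[1+h(\zeta-\rho)]\big) \tag{21}
$$

to full power, entrywise in the per-antenna case. Taking arguments gives (19). For type 1, $h$ is common to all cells. For type 2, every primary cell has $h=(1+O(\rho))/\rho$, so (19) holds with the common value $1/\rho$.

Under per-antenna constraints, $p=q$ is preserved. Under total power constraints, let $\ell=\log(p/q)$. Taking moduli in (21) and using (8) and (20) gives

$$
\ell^+=\left[1-42\rho^4h(1+O(\rho))\right]\ell+O(h\delta).
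$$

Thus $|\ell|\le\rho$ implies $|\ell^+|\le\rho-40\rho^5h+O(h\delta)\le\rho$.

*Type 3.* Let $\mathbf D=\mathbf w^+-\mathbf w$. By optimality, $\tilde{\mathbf G}=\mathbf G-\mathbf A\mathbf D=\rho\mathbf w+O(\rho^2)$ lies in the normal cone at $\mathbf w^+$. Hence $\mathbf w^+$ is the full-power rescaling of $\tilde{\mathbf G}$. This is (21) with $h=1/\rho$ and with $\tilde{\mathbf G}$ in place of $\mathbf G$. It remains to verify (20) for $\tilde{\mathbf G}$.

Rotate the two antenna coordinates so that $x,y>0$. Then $\Im\mathbf A=O(\kappa)$, as the terms of (3) show:

- The cell's own vector $\mathbf v_{kk}$ has size $O(\rho)$ and is real up to $O(\kappa)$, by the formulas in Lemma 2.
- For another primary user $j$, the two entries of $\mathbf v_{jk}$ have product $O(\rho\delta^2)$. For $j\ge3$, this is because $(\mathbf F_j^{-1}\mathbf s_j)_3=O(\delta\sqrt\rho)$. For $j=2$, it follows from $\mathbf H_{2,1}=O(\delta)$.
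- The auxiliary user contributes a real diagonal matrix.

The rescaling map is $O(1/\rho)$-Lipschitz near $\rho\mathbf w$ and sends $(\Re\xi)\mathbf w$ to $\mathbf w$. Therefore

$$
\|\mathbf D\|=O\big((|\psi'(p)|+\delta)/\rho+\rho\|\mathbf D\|\big).
$$

It follows that $\|\mathbf D\|=O(\rho)$ and $\mathbf A\mathbf D=O(\rho|\psi'(p)|+\rho\delta)$. This preserves the first two lines of (20).

Next, $\Im\mathbf D=\Im\mathbf w^+=O(\|\Im\tilde{\mathbf G}\|/\rho)$, so

$$
\Im(\mathbf A\mathbf D)=\Re\mathbf A\,\Im\mathbf D+\Im\mathbf A\,\Re\mathbf D=O\big(\rho\|\Im\tilde{\mathbf G}\|+\rho\kappa\big).
$$

Since $\Im\mathbf G=O(\kappa)$, we obtain $\Im(\mathbf A\mathbf D)=O(\rho\kappa)$. This preserves the last line of (20). ∎

**Theorem 8.** *Initialize $\mathcal N_n$ with $p_k=q_k=1/2$, $z_k=1$, and independent uniform antenna phases. There is a constant $C$, independent of $n$, such that the following holds for every $\epsilon\in(0,1)$. With probability at least $1-C\epsilon^{1/7}$, every sequence of admissible steps satisfies*

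$$
\Delta(\mathbf W^t)>\epsilon^2\quad\text{and}\quad R(\mathbf W^t)>\frac{\epsilon}{N_n}\qquad\text{for all }t\le\frac{\epsilon^2N_n^2}{n}. \tag{22}
$$

*Proof.* We first confine each $\phi_k$, $k\ge2$, to a bounded interval. We then count the approximate stationary points that remain reachable.

Put $\sigma_k=\sin\phi_k$ for $2\le k\le n$, and $\sigma_k=0$ otherwise. By (11), (19), and $\nabla_{\boldsymbol\theta}f=\mathbf M^{\mathsf T}\nabla_{\boldsymbol\phi}f$, a step changes $\boldsymbol\phi$ by $-2h\kappa(\mathbf M\mathbf M^{\mathsf T}\boldsymbol\sigma+O(\rho))$, with an entrywise error. For $k\ge2$, rows $k$ and $k+1$ of $\mathbf M$ are orthogonal, while rows $k$ and $k+2$ have inner product $-1$. Hence

$$
\phi_k^+=\phi_k-2h\kappa\left(b_k\sigma_k-\sigma_{k-2}-\sigma_{k+2}+O(\rho)\right),\qquad k\ge2,
$$

where $b_2=2$ and $b_k=3$ for $k\ge3$.

Because $3/\sqrt2>2$ and $2/\sqrt2>1$, the angle $\phi_k$ cannot increase when $\sin\phi_k\ge1/\sqrt2$. Likewise, it cannot decrease when $\sin\phi_k\le-1/\sqrt2$. Its increments are $O(\delta^2)$. It therefore never crosses $3\pi/4+2\pi\mathbb Z$ upward or $-3\pi/4+2\pi\mathbb Z$ downward.

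Since $\mathbf M$ is unimodular, we may choose real representatives $\phi_k^0\in[-3\pi/4,5\pi/4)$, and these are independent and uniform. For each $k\ge2$, there are two cases:

- With probability $3/4$, $\phi_k^0\le3\pi/4$. Then $\phi_k^t\in[-3\pi/4,3\pi/4]$ for all $t$. Set $\mathcal J_k=\{0\}$.
- Otherwise, $\phi_k^t\in[-3\pi/4,11\pi/4]$ for all $t$. Set $\mathcal J_k=\{0,1,2\}$.

The sets $\mathcal J_k$ are independent, and $\mathbb E|\mathcal J_k|=3/2$.

From here on, constants may depend on the fixed $\rho$ and $\delta$. By enlarging $C$, we may assume that $\epsilon$ is small. Suppose (22) fails for some admissible sequence and some $t\le\epsilon^2N_n^2/n$. By (12) or (13), there are integers $j_k$ with

$$
\phi_k^t=\pi j_k+O(\epsilon),\qquad k=1,\dots,n.
$$

The confinement above forces $j_k\in\mathcal J_k$ for $k\ge2$.

Since $\Delta(\mathbf W^0)=O(n)$, inequalities (9) and (17) give

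$$
|\theta_n^t-\theta_n^0|=O(\sqrt{nt})=O(\epsilon m_n).
$$

Apply (10) with $j=n$ and divide by $m_n$. With $c_k=m_{n-k+1}/m_n\le\gamma^{2-k}$, we obtain

$$
\phi_1^t-\phi_1^0+\sum_{k=2}^nc_k(\phi_k^t-\phi_k^0)=O(\epsilon).
$$

Let $J=\min\{n,\lceil\log_\gamma(1/\epsilon)\rceil\}$. By confinement, the terms with $k>J$ sum to $O(\epsilon)$. Thus

$$
\operatorname{dist}\Big(\phi_1^0-\sum_{k=2}^Jc_k(\pi j_k-\phi_k^0),\ \pi\mathbb Z\Big)=O(\epsilon). \tag{23}
$$

This necessary condition no longer involves the steps or the time $t$. Condition on $\phi_2^0,\dots,\phi_n^0$. For each $(j_2,\dots,j_J)\in\prod_{k=2}^J\mathcal J_k$, event (23) has probability $O(\epsilon)$, because $\phi_1^0$ is still uniform. Taking a union bound and then the expectation bounds the failure probability by

$$
O\big(\epsilon\,(3/2)^{J-1}\big)=O\big(\epsilon^{1-\log_\gamma(3/2)}\big)=O(\epsilon^{1/7}),
$$

since $\log_\gamma(3/2)<6/7$. ∎

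For fixed small $\epsilon$, the horizon in (22) is of order $T=\gamma^K/K$. Throughout this horizon, the squared residual is at least of order $1/(T\log T)$. Because $\Delta(\mathbf W^0)=O(\log T)$, this matches (5) up to a factor $O(\log^2T)$.

## VI. CONCLUSION

We have shown that the global MM rate of [5] is tight up to an absolute constant for multi-cell WSR maximization, already with $O(\log T)$ cells and no spurious local maximum. Neither tighter smooth concave surrogates nor learned nonnegative step sizes improve this worst case. For admissible steps, exponential slowness also persists from equal-gain beamformers with random phases.

The example relies on exact zeros in the channels and on a low signal-to-noise ratio. Its WSR gap is a small constant that we have not optimized. It therefore does not contradict the average-case gains reported for MM-Net. We have not determined whether a comparable example of logarithmic size exists for a single cell under a total power constraint.
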